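\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Sharp Continuity Criteria for Loewner-Kufarev Equations]{Sharp Continuity Criteria for Controlled Loewner-Kufarev Equations in the Grassmannian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93C20; Secondary 30C55, 35C10, 47B10}
\keywords{Loewner-Kufarev equation, Grassmannian, Witt algebra, Grunsky coefficient, control function, nested radical}

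\begin{document}

\begin{abstract}
Amaba and Friedrich proved that a univalent solution of an $\omega$-controlled Loewner-Kufarev equation which extends across the unit circle moves in the Grassmannian with modulus of continuity $\omega$, provided that $\omega(0,T)<1/8$. First we observe that their control condition admits only M\"obius maps. Then we replace it by a weaker condition, which assigns a size $V_n$ to the $n$-th driving function. If
$V_1+(2V_2+(3V_3+\cdots)^{2/3})^{1/2}\le1$,
the solution exists, is univalent and obeys the continuity estimate. If the inequality is strict, the estimate holds in trace norm. If the inequality fails and $V_n>0$ for some $n\ge2$, continuity can fail. For driving functions that are iterated integrals, the exact threshold is the root $0.567\ldots$ of $\theta\mathrm{e}^\theta=1$. Finally we treat two cases without smallness. For analytic drivers, and univalent solutions that extend across the circle, we characterise continuity geometrically. For shrinking Loewner chains with Besov drivers we find the optimal H\"older exponent in Schatten norms.
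\end{abstract}

\maketitle

\section{Introduction}

A univalent function $f$ on the unit disc $\D$ determines a closed space of functions on the circle, namely the graph of its Grunsky matrix. Kirillov and Yuriev \cite{KY} used this construction to map $\operatorname{Diff}_+(S^1)/S^1$ into the Grassmannian of Segal and Wilson \cite{SW}. Operator-theoretic properties of the matrix reflect the regularity of the curve $\partial f(\D)$; see Takhtajan and Teo \cite{TT} and, for recent work, Fan, Viklund and Wang \cite{FVW}.

Markina and Vasil'ev \cite{MV} studied Loewner-Kufarev evolutions as curves in the Grassmannian. Amaba and Friedrich \cite{AF1} introduced the controlled Loewner-Kufarev equation, whose driving functions $x_0,x_1,\dots$ have bounded variation and obey no sign condition. In \cite[Theorem~3.3]{AF2} they proved the estimate
\begin{equation}\label{old}
\|\cP_{f_t}-\cP_{f_s}\|_{\op}\le c\,\omega(s,t)
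\end{equation}
for the orthogonal projections onto the associated subspaces. They assumed that the equation is controlled by $\omega$, that $\omega(0,T)<1/8$, and that each $f_t$ is univalent and extends across $S^1$. With Murayama \cite{AFM}, they later showed that existence and extension are automatic for $\omega(0,T)<1/2$, and that univalence is automatic for $\omega(0,T)\le0.131\ldots$. To our knowledge this is the strongest earlier result on the question.

The control condition of \cite{AF2,AFM} turns out to force $x_2,x_3,\dots$ to be constant, so that the left side of \eqref{old} vanishes (Proposition~\ref{rigid}). Our aim is to prove \eqref{old} for equations whose subspace does move, and to find exactly where it stops being true.

We use a weaker control condition, which involves a sequence of sizes $V=(V_n)_{n\ge1}$. Our main result, Theorem~\ref{main}, says that \eqref{old} holds, with $c=1$, whenever
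\[
\cR(V)=V_1+\Big(2V_2+\big(3V_3+(4V_4+\cdots)^{3/4}\big)^{2/3}\Big)^{1/2}\le1 .
\]
Existence and univalence are part of the conclusion. For $\cR(V)<1$, so are the extension across $S^1$ and an estimate in trace norm. The criterion is necessary for every $V$ that has a non-zero entry beyond the first. Theorem~\ref{omega} finds the exact threshold for the drivers considered in \cite[Corollary~4.3]{AF2}. Theorems~\ref{large} and~\ref{holder} need no smallness. The former concerns analytic drivers and univalent solutions that extend across $S^1$. The latter concerns shrinking chains whose drivers have finite smoothness.

Our starting point is the expansion of the solution in iterated integrals from \cite{AF1}. Expansions of this kind, and Cauchy's method of majorants, are also familiar from the centre problem for ordinary differential equations \cite{Br,Fr}. The convergence of nested radicals was studied by Herschfeld \cite{He}. The step that gives the sharp criterion is a rearrangement inequality in the Witt algebra: for prescribed total variations, all Taylor and Grunsky coefficients are largest when the drivers act one at a time, in decreasing order of their index.

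The paper is organised as follows. Section~\ref{S2} contains the definitions and the statements. Section~\ref{S3} collects auxiliary estimates. The results under size conditions are proved in Section~\ref{S4}, and the other two theorems in Section~\ref{S5}. Elementary computations are placed in Appendix~\ref{App}.

\section{Controlled Loewner-Kufarev Equations}\label{S2}

Write $\D_r=\{|z|<r\}$, and let $|x|_{s,t}$ be the total variation of $x$ on $[s,t]$. The \emph{driving functions} $x_0:[0,T]\to\mathbb{R}$ and $x_1,x_2,\ldots:[0,T]\to\C$ are continuous, vanish at $0$, and satisfy $\sum_{n\ge0}|x_n|_{0,T}\,r^n<\infty$ for $0<r<1$. The controlled Loewner-Kufarev equation is
\begin{equation}\label{LK}
\dd f_t(z)=zf_t'(z)\sum_{n\ge0}z^n\,\dd x_n(t),\qquad f_0(z)=z .
\end{equation}
As in \cite{AFM}, a \emph{solution} is a family of holomorphic functions on $\D$ that is continuous in $t$ for locally uniform convergence and satisfies \eqref{LK} in integrated form. A \emph{control function} is a continuous function $\omega(s,t)\ge0$, defined for $0\le s\le t\le T$, with $\omega(t,t)=0$ and $\omega(s,u)+\omega(u,t)\le\omega(s,t)$. Estimates involving $s,t$ are meant for all $0\le s\le t\le T$.

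For a power series $f$ with $f(0)=0\ne f'(0)$, put
\begin{equation}\label{K}
K_f(z,w)=\log\frac{(f(z)-f(w))\,zw\,f'(0)}{(z-w)f(z)f(w)}=\sum_{m,n\ge1}\beta_{mn}z^mw^n,
\qquad B_f=(\sqrt{mn}\,\beta_{mn}).
\end{equation}
The numbers $-\beta_{mn}$ are the Grunsky coefficients $b_{-m,-n}$ of \cite{AF2}. If $f$ is univalent on $\D$, Grunsky's inequality \cite[Chapter~3]{Po} states that $\|B_f\|_{\op}\le1$.

Let $H^{1/2}$ be the Hilbert space with orthonormal basis $1$, $z^{\pm n}/\sqrt n$ ($n\ge1$). For univalent $f$, let $\cP_f$ be the orthogonal projection of $H^{1/2}$ onto the closed span of
\begin{equation}\label{span}
1\quad\text{and}\quad z^n-n\sum_{m\ge1}\beta_{mn}z^{-m},\quad n\ge1 .
\end{equation}
These series are the Faber polynomials of $f$ evaluated at $f(1/z)$. Thus $\cP_f$ is the projection of \cite{AF2}, but its definition does not require $f$ to extend. When $f$ is univalent on a larger disc, we also use the orthogonal projection $\Pi_f$ of $L^2(S^1)$ onto the $L^2$-closed span of \eqref{span}, which is a point of the Segal-Wilson Grassmannian. Schatten norms are written $\|\cdot\|_q$, with $\|\cdot\|_\infty=\|\cdot\|_{\op}$.

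For a word $\bi=(i_1,\dots,i_p)$ of positive integers, of weight $n=i_1+\dots+i_p$, let
\[
I_\bi(t)=\mathrm{e}^{nx_0(t)}\int_{0\le u_1<\dots<u_p\le t}\ \prod_{k=1}^p\mathrm{e}^{-i_kx_0(u_k)}\,\dd x_{i_k}(u_k),\qquad I_\varnothing=1 .
\]
In \cite[Definition~3.2]{AF2} and in \cite{AFM}, equation \eqref{LK} is called \emph{controlled by $\omega$} if every non-empty word satisfies
\begin{equation}\label{AF}
|I_\bi(t)|\le\frac{\omega(0,t)^n}{n!},\qquad
|I_\bi(t)-I_\bi(s)|\le\omega(s,t)\frac{\omega(0,T)^{n-1}}{(n-1)!}.
\end{equation}

\begin{Prop}\label{rigid}
If \eqref{AF} holds, then $x_n\equiv0$ for all $n\ge2$. Any solution is then given by $f_t(z)=\mathrm{e}^{x_0(t)}z/(1-I_{(1)}(t)z)$, and $\cP_{f_t}$ does not depend on $t$.
\end{Prop}

In particular \cite[Corollary~4.3]{AF2}, which asserts \eqref{AF} for drivers such as $x_n(t)=t^n/n!$, is not correct as stated. We work with the following condition instead.

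A \emph{partition} $\lambda$ is a non-empty, non-increasing word. We write $\bi\sim\lambda$ if the word $\bi$ is a rearrangement of $\lambda$. For a sequence $V=(V_n)_{n\ge1}$ of non-negative numbers, put $V^{[\lambda]}=\prod_jV_j^{k_j}/k_j!$, where $k_j$ is the multiplicity of $j$ in $\lambda$.

\begin{Def}
Let $\omega$ be a control function. Equation \eqref{LK} is \emph{$(\omega,V)$-controlled} if, for every partition $\lambda$,
\[
\sum_{\bi\sim\lambda}|I_\bi(t)-I_\bi(s)|\le\omega(s,t)\,V^{[\lambda]} .
\]
\end{Def}

This condition follows from \eqref{AF}. It also follows from bounds on the individual drivers alone.

\begin{Prop}\label{examples}
{\rm(i)} If \eqref{AF} holds and $\theta>\omega(0,T)$, then \eqref{LK} is $(\omega',V)$-controlled with $\omega'=\omega/(\theta-\omega(0,T))$ and $V_n=\theta^n/n!$.

{\rm(ii)} Suppose that
\begin{equation}\label{U}
\int_0^t\mathrm{e}^{n(x_0(t)-x_0(u))}\,|\dd x_n(u)|\le U_n\qquad(n\ge1,\ 0\le t\le T).
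\end{equation}
Then, for each $\kappa>1$, equation \eqref{LK} is $(\omega_\kappa,V)$-controlled with $V_n=\kappa^nU_n$ and
\[
\omega_\kappa(s,t)=\frac{|x_0|_{s,t}}{\kappa-1}+\sum_{n:\,U_n>0}\frac{|x_n|_{s,t}}{(\kappa^n-1)U_n}.
\]
\end{Prop}

For $M\ge1$, define $\cR_M(V)=r_1$ by the downward recursion
\begin{equation}\label{rec}
r_{M+1}=0,\qquad r_n=(nV_n+r_{n+1}^n)^{1/n}\quad(n=M,\dots,1).
\end{equation}
The numbers $\cR_M(V)$ increase to a limit $\cR(V)\in[0,\infty]$. Replacing $V_n$ by $\kappa^nV_n$ multiplies $\cR_M$ and $\cR$ by $\kappa$. We can now state the main result.

\begin{Thm}\label{main}
{\rm(i)} Suppose that $\cR(V)\le\rho$, where $0<\rho\le1$. Then every $(\omega,V)$-controlled equation has a unique solution. Each $f_t$ extends to a univalent function on $\D_{1/\rho}$, and
\[
\|\cP_{f_t}-\cP_{f_s}\|_{\op}\le\rho^2\,\omega(s,t).
\]
If $\rho<1$, then moreover
\[
\|\cP_{f_t}-\cP_{f_s}\|_1\le\frac{2\rho^2}{1-\rho^2}\,\omega(s,t),\qquad
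\|\Pi_{f_t}-\Pi_{f_s}\|_1\le\frac{2\rho^2}{(1-\rho^2)^{3/2}}\,\omega(s,t).
\]

{\rm(ii)} Suppose that $\cR(V)>1$ and that $V_n>0$ for some $n\ge2$. Then there are $T>0$, a control function $\omega$ and an $(\omega,V)$-controlled equation, with $x_0\equiv0$ and $|x_n|_{0,T}\le V_n$ for all $n\ge1$, which has a univalent solution such that
\[
\|\cP_{f_T}-\cP_{f_t}\|_{\op}\ge\tfrac18\qquad\text{for all }t<T .
\]
\end{Thm}

For $V_n=\theta^n/n!$ we have $\cR(V)=\theta/\gamma$, where $\gamma=0.418\ldots$ (Appendix~\ref{num}). Since $\gamma>1/8$, Proposition~\ref{examples}(i) shows that Theorem~\ref{main} contains \cite[Theorem~3.3]{AF2}.

The result can also be stated without iterated integrals. Put
\[
\omega_{\mathbf x}(s,t)=\sum_{n\ge0}(1+n)^2|x_n|_{s,t}.
\]

\begin{Cor}\label{var}
Suppose that \eqref{U} holds with $\cR(U)\le\rho$, where $0<\rho<1$. Then \eqref{LK} has a unique solution, each $f_t$ is univalent on $\D_{1/\rho}$, and
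\[
\|\cP_{f_t}-\cP_{f_s}\|_1\le6(1-\rho)^{-2}\,\omega_{\mathbf x}(s,t)<\infty .
\]
This applies to $U_n=\theta^n/n!$ for $\theta<\gamma$. For each $\theta>\gamma$, these bounds admit a univalent solution with $\cP_{f_t}$ discontinuous in operator norm.
\end{Cor}

The drivers of \cite[Corollary~4.3]{AF2} cannot act in the worst order, and their threshold is larger. Let $\theta_*=0.567\ldots$ be the positive root of $\theta\mathrm{e}^\theta=1$.

\begin{Thm}\label{omega}
Let $\omega_0$ and $\omega$ be control functions. Suppose that $|x_0|_{s,t}\le\omega_0(s,t)$ and that
\[
x_n(t)=\int_{0\le u_1<\dots<u_n\le t}\dd y_1^n(u_1)\cdots\dd y_n^n(u_n)\qquad(n\ge1),
\]
where the $y_k^n$ are continuous and $|y_k^n|_{s,t}\le\omega(s,t)$. Put $\theta=\mathrm{e}^{\omega_0(0,T)}\omega(0,T)$. If $0<\theta<\theta_*$, then \eqref{LK} has a unique solution, each $f_t$ is univalent on $\D_{\theta_*/\theta}$, and
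\[
\|\cP_{f_t}-\cP_{f_s}\|_{\op}\le\frac{\theta\,\omega_0(s,t)+\omega(s,t)}{\theta_*-\theta}.
\]
For $\theta=\theta_*$ there is such an equation with a univalent solution for which $\cP_{f_t}$ is discontinuous in operator norm.
\end{Thm}

Next we keep the two a priori assumptions of \cite{AF2} and allow analytic drivers of any size. Cusps and double points of the boundary are then the only obstructions.

\begin{Thm}\label{large}
Suppose that $\sum_nR^n|x_n|_{0,T}<\infty$ for some $R>1$. Let $\{f_t\}$ be a solution such that each $f_t$ is univalent on $\D$ and extends holomorphically across $S^1$. The following are equivalent:
\begin{itemize}
\item[(a)] $t\mapsto\cP_{f_t}$ is continuous in operator norm;
\item[(b)] each $f_t$ is univalent on a neighbourhood of $\overline\D$;
\item[(c)] $\|\cP_{f_t}-\cP_{f_s}\|_1\le c\,\omega_{\mathbf x}(s,t)$ for some constant $c$.
\end{itemize}
\end{Thm}

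For shrinking Loewner chains, analyticity can be dropped as well. For $0<\sigma<4$ and $1\le q\le\infty$, we norm the analytic Besov space $\mathcal B_q^\sigma$ by
\[
\|p\|_{\mathcal B_q^\sigma}=\sum_{j=0}^3|p^{(j)}(0)|+\big\|(1-|z|)^{4-\sigma}p^{(4)}\big\|_{L^q(\D,\,\dd A/(1-|z|))},
\]
where $\dd A$ is area measure.

\begin{Thm}\label{holder}
Let $0<\alpha\le1$, $1\le q\le\infty$ and $\sigma=1+\alpha+1/q$. Suppose that $\sum_{n\ge0}z^n\dd x_n(t)=-p_t(z)\,\dd t$, where $p_t$ is measurable in $t$ and holomorphic on $\D$, with $\operatorname{Re}p_t\ge0$. Suppose also that
\[
\omega(s,t):=\int_s^t\|p_u\|_{\mathcal B_q^\sigma}\,\dd u\quad\text{satisfies}\quad\omega(0,T)\le\Omega<\infty .
\]
Then \eqref{LK} has a unique solution, it is univalent, and
\[
\|\cP_{f_t}-\cP_{f_s}\|_q\le c(\alpha,q,\Omega)\,\omega(s,t)^\alpha .
\]
This statement becomes false if the exponent of $\omega(s,t)$ is increased.
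\end{Thm}

\section{Auxiliary Estimates}\label{S3}

\subsection{Majorising the solution by means of its driving functions}

For power series in one or two variables, $G\ll G'$ means that the modulus of each coefficient of $G$ is at most the corresponding coefficient of $G'$. Put
\[
L_l=z^{l+1}\partial_z,\qquad D_l=z^{l+1}\partial_z+w^{l+1}\partial_w,\qquad \ell(z,w)=\log(1/z-1/w).
\]
For a word $\bi$, let $L_\bi=L_{i_p}\cdots L_{i_1}$ and $D_\bi=D_{i_p}\cdots D_{i_1}$. Direct computation gives
\begin{equation}\label{Dl}
D_0\ell=-1,\qquad D_l\ell=\sum_{\substack{m+n=l\\ m,n\ge1}}z^mw^n\quad(l\ge1).
\end{equation}
Hence, for a non-empty word of weight $n$, the polynomials $L_\bi z$ and $D_\bi\ell$ have non-negative coefficients and are homogeneous of degrees $n+1$ and $n$. Writing $\bi'=(i_1,\dots,i_{p-1})$, we also have
\begin{equation}\label{dI}
\dd I_\bi=nI_\bi\,\dd x_0+I_{\bi'}\,\dd x_{i_p}.
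\end{equation}

On Taylor coefficients, \eqref{LK} is a triangular linear system. It therefore has exactly one solution in formal power series, which we call the \emph{formal solution}. In particular, \eqref{LK} has at most one solution. The next lemma is a form of the expansions in \cite[Section~2]{AF1}.

\begin{Lem}\label{expand}
The formal solution satisfies
\begin{equation}\label{dK}
\dd K_{f_t}=\sum_{l\ge0}D_lK_{f_t}\,\dd x_l+\sum_{l\ge1}D_l\ell\,\dd x_l ,
\end{equation}
and
\[
\mathrm{e}^{-x_0(t)}f_t=z+\sum_{\bi\ne\varnothing}I_\bi(t)L_\bi z,\qquad
K_{f_t}=\sum_{\bi\ne\varnothing}I_\bi(t)D_\bi\ell .
\]
\end{Lem}

\begin{proof}
We have
\begin{equation}\label{Kl}
K_f(z,w)=\ell(f(z),f(w))-\ell(z,w)+\log f'(0),
\end{equation}
and $f_t'(0)=\mathrm{e}^{x_0(t)}$. Since $\dd f_t=\sum_lL_lf_t\,\dd x_l$, the chain rule gives
\[
\dd K_{f_t}=\sum_{l\ge0}D_l(K_{f_t}+\ell)\,\dd x_l+\dd x_0 .
\]
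By \eqref{Dl}, this is \eqref{dK}. By \eqref{dI} and homogeneity, the two proposed expansions solve the triangular systems \eqref{LK} and \eqref{dK}, with the correct initial values.
\end{proof}

\begin{Lem}[Rearrangement]\label{sort}
If $\bi\sim\lambda$, then $L_\bi z\ll L_\lambda z$ and $D_\bi\ell\ll D_\lambda\ell$.
\end{Lem}

\begin{proof}
Suppose that $\bi$ has two consecutive letters $j,i$ with $j<i$. The Witt relation reads
\[
L_jL_i=L_iL_j+(i-j)L_{i+j}.
\]
So exchanging the two letters adds $(i-j)L_{\mathbf k}z$ to $L_\bi z$, where $\mathbf k$ is obtained from $\bi$ by merging them into the letter $i+j$. The added term has a non-negative coefficient. Finitely many such exchanges turn $\bi$ into $\lambda$. The $D_l$ satisfy the same relation, so the same argument applies to $D_\bi\ell$.
\end{proof}

\begin{Lem}\label{extremal}
Let $F_V=z+\sum_\lambda V^{[\lambda]}L_\lambda z$. Then $K_{F_V}=\sum_\lambda V^{[\lambda]}D_\lambda\ell$. If $V_n=0$ for $n>M$, then
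\[
F_V=h_M\circ\dots\circ h_1,\qquad h_n(z)=z(1-nV_nz^n)^{-1/n}.
\]
For any $V$ and any $\rho\in(0,\infty)$ with $\cR(V)\le\rho$, the function $F_V$ is univalent on $\D_{1/\rho}$.
\end{Lem}

\begin{proof}
Assume first that $V_n=0$ for $n>M$. Define the \emph{staircase with heights $V$} as follows. The driver $x_0$ vanishes. For $1\le n\le M$, the driver $x_n$ increases linearly from $0$ to $V_n$ during $[M-n,M-n+1]$ and is constant before and after. All other drivers vanish.

For these drivers, $I_\lambda(M)=V^{[\lambda]}$ for each partition, and $I_\bi(M)=0$ for all other non-empty words. Lemma~\ref{expand} gives $f_M=F_V$ and the formula for $K_{F_V}$. The flow of $L_n$ at time $a$ is $z(1-naz^n)^{-1/n}$, and while $x_n$ moves, the solution is composed on the right with this flow. Hence $f_M=h_M\circ\dots\circ h_1$.

On the disc $nV_n|z|^n<1$, the function $zh_n'/h_n=(1-nV_nz^n)^{-1}$ has positive real part, so $h_n$ is starlike and univalent there. Let $r_n$ be given by \eqref{rec}, and put $\D_{1/0}=\C$. That disc contains $\D_{1/r_n}$. For $0\ne z\in\D_{1/r_n}$,
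\[
|h_n(z)|^{-n}=|z^{-n}-nV_n|>r_n^n-nV_n=r_{n+1}^n .
\]
Thus $h_n(\D_{1/r_n})\subset\D_{1/r_{n+1}}$, and $F_V$ is univalent on $\D_{1/r_1}$.

For general $V$, each coefficient of $F_V$ and of $K_{F_V}$ depends on finitely many $V_n$. The assertions follow by truncating $V$, because the normalised univalent functions on $\D_{1/\rho}$ form a compact family.
\end{proof}

\subsection{From Grunsky matrices to projections}

The range of $\cP_f$ is the orthogonal sum of the constants and the graph of $-B_f$. We compare graphs by the following standard computation.

\begin{Lem}\label{graph}
Let $P,P'$ be the orthogonal projections onto the graphs of bounded operators $B,B'$ on $\ell_2$, and let $1\le q\le\infty$. Then
\[
\|P-P'\|_{\op}\le\|B-B'\|_{\op},\qquad\|P-P'\|_q\le2\|B-B'\|_q .
\]
If $B$ and $B'$ are contractions, then also $\|P-P'\|_q\ge\frac12\|B-B'\|_q$.
\end{Lem}

\begin{proof}
The operators $\binom IB(I+B^*B)^{-1/2}$ and $\binom{-B'^*}{I}(I+B'B'^*)^{-1/2}$ are isometries onto the ranges of $P$ and of $I-P'$. Hence
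\[
\|(I-P')P\|_q=\big\|(I+B'B'^*)^{-1/2}(B-B')(I+B^*B)^{-1/2}\big\|_q .
\]
The right side is at most $\|B-B'\|_q$, and for contractions it is at least half of this. The lower bound follows, since $(I-P')P=(P-P')P$. For the upper bounds, write
\[
P-P'=(I-P')P-P'(I-P).
\]
By symmetry, the second term obeys the same bound as the first. The two terms act on orthogonal subspaces and have orthogonal ranges, so the operator norm of their difference is the larger of their norms.
\end{proof}

Let $N=\operatorname{diag}(1,2,3,\dots)$. The Grunsky matrix of $z\mapsto f(z/\rho)$ is $\rho^{-N}B_f\rho^{-N}$. Therefore
\begin{equation}\label{dilate}
f\text{ univalent on }\D_{1/\rho}\quad\Longrightarrow\quad\|\rho^{-N}B_f\rho^{-N}\|_{\op}\le1 .
\end{equation}
For $\rho<1$ this makes $B_f$ compact. In the other direction, boundary singularities are detected by testing $B_f$ on reproducing kernels, a classical device (cf.\ \cite{BS,TT}).

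\begin{Lem}\label{sing}
Let $f$ be univalent on $\D$, with $f(0)=0$.

{\rm(i)} Suppose that $f(z)=a+(\zeta-z)^\nu g(z)$ near a point $\zeta\in S^1$, where $\nu\ne0$ is real and $g$ is holomorphic and non-zero at $\zeta$. Then $\|B_f-X\|_{\op}\ge|1-\nu^2|/3$ for every compact operator $X$.

{\rm(ii)} If $f$ extends holomorphically across $S^1$ and $B_f$ is compact, then $f$ is univalent on a neighbourhood of $\overline\D$.
\end{Lem}

\begin{proof}
Put
\[
k(z,w)=\partial_z\partial_wK_f=\frac{f'(z)f'(w)}{(f(z)-f(w))^2}-\frac1{(z-w)^2}.
\]
Then $6k(z,z)$ is the Schwarzian derivative $S_f(z)$. The unit vectors $v_z=(1-|z|^2)(\sqrt n\,z^{n-1})_{n\ge1}$ tend weakly to $0$ as $|z|\to1$, and
\[
v_z^\top B_fv_w=(1-|z|^2)(1-|w|^2)k(z,w).
\]
So, for compact $X$ and any $\zeta,\zeta'\in S^1$,
\begin{equation}\label{ess}
\|B_f-X\|_{\op}\ge\limsup_{r\uparrow1}\,(1-r^2)^2|k(r\zeta,r\zeta')| .
\end{equation}

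In case (i), $S_f(z)=\frac12(1-\nu^2)(z-\zeta)^{-2}+O(|z-\zeta|^{-1})$. Taking $\zeta'=\zeta$ gives the claim.

In case (ii), part (i) with an integer $\nu\ge2$ excludes zeros of $f'$ on $S^1$. If $f(\zeta)=f(\zeta')$ for distinct $\zeta,\zeta'\in S^1$, then $f(r\zeta)-f(r\zeta')=O(1-r)$. The right side of \eqref{ess} is then positive, which is impossible for $X=B_f$. A boundary point and an interior point cannot have the same image, because $f$ is open and is injective on $\D$. Thus $f$ is injective on $\overline\D$ with non-vanishing derivative, and hence injective on a neighbourhood.
\end{proof}

From now on we write $B_t=B_{f_t}$. Integrals of matrices are taken entry by entry. The triangle inequality for $\|\cdot\|_q$ applies to them, as one sees from finite sections.

\begin{Prop}\label{compare}
Let $F=z+\cdots$ be univalent on $\D_{1/\rho}$, where $0<\rho\le1$. Suppose that the formal solution satisfies
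\[
\mathrm{e}^{-x_0(t)}f_t-z\ll\omega(0,T)F,\qquad K_{f_t}-K_{f_s}\ll\omega(s,t)K_F .
\]
Then all the conclusions of Theorem~{\rm\ref{main}(i)} hold for this equation.
\end{Prop}

\begin{proof}
By the first bound, the series $f_t$ converges locally uniformly on $\D_{1/\rho}$, uniformly in $t$. Termwise integration shows that it is a solution.

Since $F$ is univalent, $K_F$ is holomorphic on $\D_{1/\rho}\times\D_{1/\rho}$. By the second bound with $s=0$, so is $K_{f_t}$. Hence the identity
\[
(f_t(z)-f_t(w))\,zw\,f_t'(0)=(z-w)f_t(z)f_t(w)\,\mathrm{e}^{K_{f_t}(z,w)}
\]
holds on the whole bidisc. If $f_t$ vanished at some $z\ne0$, the identity would give $f_t(w)=0$ for all $w$. So $0$ is the only zero of $f_t$, and the identity then shows that $f_t$ is injective.

Put $X=\rho^{-N}(B_t-B_s)\rho^{-N}$. The entries of $X$ are bounded in modulus by those of $\omega(s,t)\rho^{-N}B_F\rho^{-N}$. By \eqref{dilate}, $\|X\|_{\op}\le\omega(s,t)$. Consequently
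\[
\|B_t-B_s\|_{\op}\le\rho^2\omega(s,t),\qquad
\|B_t-B_s\|_1\le\|\rho^N\|_2^2\,\omega(s,t)=\frac{\rho^2\,\omega(s,t)}{1-\rho^2},
\]
the latter for $\rho<1$. In $L^2(S^1)$, the non-constant functions in \eqref{span} span the graph of $-N^{-1/2}B_fN^{1/2}$. For $\rho<1$,
\[
\|N^{-1/2}(B_t-B_s)N^{1/2}\|_1\le\|\rho^N\|_2\,\|N^{1/2}\rho^N\|_2\,\omega(s,t)=\frac{\rho^2\,\omega(s,t)}{(1-\rho^2)^{3/2}} .
\]
Lemma~\ref{graph} completes the proof.
\end{proof}

For $p=\sum_l\hat p_lz^l$, let $\Gamma[p]=(\sqrt{mn}\,\hat p_{m+n})_{m,n\ge1}$. Put $e_n=z^n/\sqrt n$, so that $K_f=\sum_{m,n}(B_f)_{mn}e_m(z)e_n(w)$.

\begin{Prop}\label{radius}
If each $f_t$ of a solution is univalent on $\D_{1/\rho}$, where $0<\rho<1$, then $\|\cP_{f_t}-\cP_{f_s}\|_1\le6(1-\rho)^{-2}\omega_{\mathbf x}(s,t)$.
\end{Prop}

\begin{proof}
Regard $L_l$ as a matrix by means of $L_le_n=\sqrt{n(n+l)}\,e_{n+l}$. Equation \eqref{dK} becomes
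\[
\dd B_t=\sum_{l\ge0}\big(L_lB_t+(L_lB_t)^\top+\Gamma[z^l]\big)\,\dd x_l .
\]
We have $\|L_lN^{-1}\|_{\op}\le\sqrt{1+l}$ and $\|\Gamma[z^l]\|_1\le l^2$. By \eqref{dilate}, $\|NB_t\|_1\le\sum_nn\rho^n\le(1-\rho)^{-2}$. Hence $\|B_t-B_s\|_1\le3(1-\rho)^{-2}\omega_{\mathbf x}(s,t)$, and Lemma~\ref{graph} applies.
\end{proof}

\section{Proofs of Theorems~\ref{main} and~\ref{omega}}\label{S4}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Group the words in Lemma~\ref{expand} according to their partitions. Lemmas~\ref{sort} and~\ref{extremal} give
\[
K_{f_t}-K_{f_s}=\sum_\lambda\sum_{\bi\sim\lambda}\big(I_\bi(t)-I_\bi(s)\big)D_\bi\ell
\ \ll\ \omega(s,t)\sum_\lambda V^{[\lambda]}D_\lambda\ell=\omega(s,t)K_{F_V}.
\]
Since $I_\bi(0)=0$ for non-empty words, the same argument gives $\mathrm{e}^{-x_0(t)}f_t-z\ll\omega(0,T)F_V$. The function $F_V$ is univalent on $\D_{1/\rho}$, so Proposition~\ref{compare} applies.

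(ii) Choose $M\ge2$ with $V_M>0$ and $\kappa:=\cR_M(V)>1$. Put $U_n=\kappa^{-n}V_n$ for $n\le M$, and $U_n=0$ for $n>M$. Then $\cR(U)=1$. Take the staircase with heights $U$, and stop it at the time $T$ at which the last non-zero driver reaches its height. These drivers satisfy \eqref{U}, and $\kappa^nU_n\le V_n$. By Proposition~\ref{examples}(ii), the equation is $(\omega_\kappa,V)$-controlled.

Its formal solution is $f_t=F_{U(t)}$, where $U(t)=(x_n(t))_{n\ge1}$. We have $f_t\ll F_U$ and $\cR(U(t))\le1$, so this is a univalent solution by Lemma~\ref{extremal}. The function $\cR_M$ is strictly increasing in each of its $M$ variables. Hence, for $t<T$, we have $\cR(U(t))<1$, and $B_t$ is compact.

Now form $h_n$ and $r_n$ from $U$, so that $r_1=1$ and $f_T=h_M\circ H$ with $H=h_{M-1}\circ\dots\circ h_1$. Since $U_M>0$, we have $r_n^n-nU_n=r_{n+1}^n>0$ for $n<M$. For these $n$, the map $h_n$ is therefore conformal at $1/r_n$ and sends this point to $1/r_{n+1}$. So $H$ is conformal at $1$, and $H(1)=1/r_M$. As $r_M^M=MU_M$, the function $1-MU_MH^M$ has a simple zero at $1$. Thus
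\[
f_T(z)=(1-z)^{-1/M}g(z)
\]
near $1$, with $g$ holomorphic and non-zero at $1$. By Lemmas~\ref{graph} and~\ref{sing}(i), for $t<T$,
\[
\|\cP_{f_T}-\cP_{f_t}\|_{\op}\ge\frac12\cdot\frac{1-M^{-2}}3\ge\frac18 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{var}]
For $1<\kappa\le1/\rho$, Proposition~\ref{examples}(ii) and Theorem~\ref{main}(i) give a solution that is univalent on $\D_{1/(\kappa\rho)}$. Let $\kappa\downarrow1$ and apply Proposition~\ref{radius}. In \eqref{rec} we have $r_n\ge r_{n+1}$, so $nU_n\le\rho^n$. Together with \eqref{totalvar} below, this shows that $\omega_{\mathbf x}$ is finite. The last assertion is Theorem~\ref{main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{omega}]
We first solve the model equation with $x_0=0$ and $x_n(t)=t^n/n!$. Its iterated integrals have the form $a_\bi t^n$, with $a_\bi>0$, and \eqref{dI} gives
\begin{equation}\label{a}
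na_\bi=a_{\bi'}/(i_p-1)! .
\end{equation}
By Lemma~\ref{expand}, its formal solution is $G_t(z)=G(tz)/t$ for a power series $G(v)=v+\cdots$. The equation reads $\partial_tG_t=z^2\mathrm{e}^{tz}G_t'$, that is, $vG'-G=v^2\mathrm{e}^vG'$. Hence
\[
\frac{vG'(v)}{G(v)}=\frac1{1-v\mathrm{e}^v},\qquad
G(v)=v\exp\int_0^v\frac{\mathrm{e}^u\,\dd u}{1-u\mathrm{e}^u}.
\]
On $\D_{\theta_*}$ we have $|v\mathrm{e}^v|<1$, so $G$ is holomorphic and starlike there. Thus $G_t$ is univalent on $\D_{\theta_*/t}$.

The integrand has a simple pole at $\theta_*$, with residue $\nu=-1/(1+\theta_*)$. So $G_{\theta_*}$ satisfies the hypothesis of Lemma~\ref{sing}(i) at $\zeta=1$, with $0<|\nu|<1$. On the other hand, $B_{G_t}$ is compact for $t<\theta_*$. By Lemma~\ref{graph}, $\cP_{G_t}$ is discontinuous at $t=\theta_*$. This proves the last assertion, with $y_k^n(t)=t$, $\omega(s,t)=t-s$, $\omega_0=0$ and $T=\theta_*$.

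Now take general drivers as in the theorem, and put $\tau(t)=\omega(0,t)$. Super-additivity gives $|\dd y_k^n|\le\dd\tau$. Therefore
\[
|\dd x_n|\le\dd(\tau^n/n!),\qquad|x_n|_{s,t}\le\frac{\theta^{n-1}}{(n-1)!}\,\omega(s,t).
\]
The first inequality yields $|I_\bi(t)|\le\mathrm{e}^{n\omega_0(0,T)}a_\bi\tau(t)^n\le a_\bi\theta^n$. Let $\theta<\theta'\le\theta_*$. Using \eqref{dI}, \eqref{a} and $n\theta^{n-1}(\theta'-\theta)\le\theta'^n$, we obtain
\[
|I_\bi(t)-I_\bi(s)|\le na_\bi\theta^{n-1}\big(\theta\omega_0(s,t)+\omega(s,t)\big)
\le\frac{\theta\omega_0(s,t)+\omega(s,t)}{\theta'-\theta}\,a_\bi\theta'^n .
\]
By Lemma~\ref{expand}, Proposition~\ref{compare} applies with $F=G_{\theta'}$, with $\rho=\theta'/\theta_*$, and with the control function $(\theta\omega_0+\omega)/(\theta'-\theta)$. The choice $\theta'=\theta_*$ gives the estimate. Letting $\theta'\downarrow\theta$ gives the disc of univalence.
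\end{proof}

\section{Proofs of Theorems~\ref{large} and~\ref{holder}}\label{S5}

Both proofs use the characteristic equation
\begin{equation}\label{char}
\dd Z_u=-\sum_{n\ge0}Z_u^{n+1}\,\dd x_n(u).
\end{equation}
We write $\phi_{u,t}(z)$ for the value at time $u$ of the trajectory with $Z_t=z$. If $\{f_t\}$ is a solution, then $f_u(Z_u)$ is constant along every trajectory that stays in $\D$.

\begin{proof}[Proof of Theorem~\ref{large}]
Let $E$ be the set of times $s$ for which $f_s$ is univalent on some $\D_r$ with $r>1$. Fix such $s$ and $r$, and choose $1<r'<r''<\min(r,R)$. The coefficients of \eqref{char} are holomorphic on $\D_R$, and $\sum_nR^n|\dd x_n|$ is a finite measure without atoms. So, for $t$ close to $s$ on either side, $\phi_{s,t}$ is defined and univalent on $\D_{r'}$ and takes values in $\D_{r''}$. Near $0$ we have $f_t=f_s\circ\phi_{s,t}$. Hence $f_t$ is univalent on $\D_{r'}$ for all $t$ near $s$. In particular, $E$ is open in $[0,T]$.

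If (b) holds, compactness of $[0,T]$ gives a single radius greater than $1$ that works for all $t$. Proposition~\ref{radius} then gives (c). Since $\omega_{\mathbf x}$ is continuous, (c) implies (a).

Assume (a). By Lemma~\ref{graph}, $B_t$ is norm continuous. It is compact for $t\in E$, and hence for $t\in\overline E$. By Lemma~\ref{sing}(ii), $E$ is closed. As $0\in E$, we conclude that $E=[0,T]$, which is (b).
\end{proof}

For the last theorem we need Peller's theorem on weighted Hankel matrices \cite[Chapter~6, \S8]{Pe}. It states that, for $a,b>0$ and $1\le q\le\infty$, the norm $\|\cdot\|_q$ of the matrix $((1+m)^a(1+n)^b\hat p_{m+n})_{m,n\ge0}$ is comparable to the norm of $p$ in $\mathcal B_q^{a+b+1/q}$. With $a=\alpha+\frac12$ and $b=\frac12$, this gives
\begin{equation}\label{Peller}
\|\Gamma[p]\|_q\le\|N^\alpha\Gamma[p]\|_q\le c\,\|p\|_{\mathcal B_q^\sigma}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{holder}]
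Constants $c$ depend only on $\alpha$, $q$ and $\Omega$. The sub-mean value property gives $|p^{(4)}(z)|\le c\|p\|_{\mathcal B_q^\sigma}(1-|z|)^{\alpha-3}$. By integration,
\begin{equation}\label{pbounds}
|p|+|p'|\le c\|p\|_{\mathcal B_q^\sigma},\qquad|p''(z)|\le c\|p\|_{\mathcal B_q^\sigma}\,\eta(|z|),
\end{equation}
where $\eta(r)=(1-r)^{\alpha-1}$ if $\alpha<1$, and $\eta(r)=\log\frac{\mathrm{e}}{1-r}$ if $\alpha=1$.

Put $v_u(z)=zp_u(z)$. Equation \eqref{char} reads $\partial_u\phi_{u,t}=v_u(\phi_{u,t})$, which is Loewner's ordinary differential equation in reversed time. By \cite[Chapter~6]{Po}, for $u\le t$ the maps $\phi_{u,t}:\D\to\D$ are univalent and satisfy $|\phi_{u,t}(z)|\le|z|$. They obey $\phi_{u,t}=\phi_{u,s}\circ\phi_{s,t}$ for $u\le s\le t$, and $f_t=\phi_{0,t}$ is the solution of \eqref{LK}. From $\log\phi_{s,t}'=-\int_s^tv_u'(\phi_{u,t})\,\dd u$, its derivative in $z$, and \eqref{pbounds}, we get
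\begin{equation}\label{phibounds}
|\phi_{s,t}'(z)|\le c,\qquad|\phi_{s,t}''(z)|\le c\,\eta(|z|)\,|\phi_{s,t}'(z)| .
\end{equation}

Identify $\ell_2$ with the Dirichlet space of holomorphic functions $h$ with $h(0)=0$. Its norm is $\|h\|^2=\frac1\pi\int_\D|h'|^2\dd A$, and $(e_n)$ is an orthonormal basis. Then $Nh=zh'$, and $C_{s,t}h=h\circ\phi_{s,t}$ defines a contraction, with $C_{u,t}=C_{s,t}C_{u,s}$. Differentiating \eqref{Kl} for $f=\phi_{u,t}$ with respect to $u$, and using \eqref{Dl}, we find $\partial_uB_{\phi_{u,t}}=C_{u,t}\Gamma[p_u]C_{u,t}^\top$. Hence
\begin{equation}\label{Duhamel}
B_t=-\int_0^tC_{u,t}\Gamma[p_u]C_{u,t}^\top\,\dd u ,
\end{equation}
and consequently
\begin{equation}\label{diff}
B_t-B_s=(C_{s,t}-I)B_sC_{s,t}^\top+\big((C_{s,t}-I)B_s\big)^\top-\int_s^tC_{u,t}\Gamma[p_u]C_{u,t}^\top\,\dd u .
\end{equation}

\smallskip\noindent
\underline{\it Estimate of $C_{s,t}-I$.}
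For a polynomial $h$,
\[
(C_{s,t}-I)h=-\int_s^tC_{u,t}(p_u\cdot Nh)\,\dd u .
\]
Multiplication by $p_u$ on the Dirichlet space has norm at most $\sup|p_u|+\sup|p_u'|$. So $\|(C_{s,t}-I)N^{-1}\|_{\op}\le c\,\omega(s,t)$. Also $\|C_{s,t}-I\|_{\op}\le2$. The three lines theorem, applied to $\zeta\mapsto(C_{s,t}-I)N^{-\zeta}$, gives
\begin{equation}\label{E1}
\|(C_{s,t}-I)N^{-\alpha}\|_{\op}\le c\,\omega(s,t)^\alpha .
\end{equation}

\smallskip\noindent
\underline{\it Estimate of $N^\alpha B_s$.}
Let $\phi=\phi_{u,s}$. We claim that $\|N^\alpha(h\circ\phi)\|\le c\|N^\alpha h\|$. Comparison of Taylor coefficients shows that
\[
\|N^\alpha h\|^2\asymp|h'(0)|^2+\int_\D|h''|^2(1-|z|)^{2-2\alpha}\,\dd A .
\]
The first term does not increase when $h$ is replaced by $h\circ\phi$. For the integral, write $(h\circ\phi)''=h''(\phi)\phi'^2+h'(\phi)\phi''$. Using $|\phi'|\le c$, the inequality $1-|z|\le1-|\phi(z)|$, and the change of variable $z\mapsto\phi(z)$, we get
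\[
\int_\D|h''(\phi)|^2|\phi'|^4(1-|z|)^{2-2\alpha}\,\dd A\le c\|N^\alpha h\|^2 .
\]
If $\alpha<1$, then by \eqref{phibounds} the other summand contributes at most $c\int_\D|h'(\phi)\phi'|^2\dd A\le c\|h\|^2$. If $\alpha=1$, it contributes at most
\[
c\int_\D|h'(\phi)\phi'|^2\eta^2\,\dd A
\le c\Big(\int_\D|h'(\phi)\phi'|^4\,\dd A\Big)^{1/2}
\le c\Big(\int_\D|h'|^4\,\dd A\Big)^{1/2}\le c\|Nh\|^2 .
\]
The last step uses $|h'(z)|^2\le\|Nh\|^2\sum_{n\ge1}|z|^{2n-2}/n$. This proves the claim. With \eqref{Duhamel} and \eqref{Peller}, it gives
\begin{equation}\label{E2}
\|N^\alpha B_s\|_q\le\int_0^s\|N^\alpha C_{u,s}N^{-\alpha}\|_{\op}\,\|N^\alpha\Gamma[p_u]\|_q\,\dd u\le c .
\end{equation}

Inserting \eqref{E1}, \eqref{E2} and \eqref{Peller} in \eqref{diff}, we obtain
\[
\|B_t-B_s\|_q\le c\,\omega(s,t)^\alpha+c\,\omega(s,t)\le c\,\omega(s,t)^\alpha .
\]
Lemma~\ref{graph} gives the estimate of the theorem.

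\smallskip\noindent
\underline{\it Optimality of the exponent.}
Let $k\ge2$, $\varepsilon=k^{-\sigma}$ and $T=2$. Take $p_t=\varepsilon(1+z^k)$ for $t\le1$, and $p_t=1$ for $t>1$. Since $\|z^k\|_{\mathcal B_q^\sigma}\asymp k^\sigma$, the number $\omega(0,2)$ is bounded independently of $k$. Also $\omega(1,1+1/k)=1/k$.

Only $x_0$ and $x_k$ are non-zero. By Lemma~\ref{expand}, the part of $B_t$ on the antidiagonal $m+n=k$ is therefore $I_{(k)}(t)\Gamma[z^k]$. Since $k\varepsilon\le1$,
\[
|I_{(k)}(1)|=\frac{1-\mathrm{e}^{-k\varepsilon}}k\ge\frac\varepsilon2,\qquad
I_{(k)}(1+1/k)=\mathrm{e}^{-1}I_{(k)}(1).
\]
This antidiagonal part of a matrix $X$ is the mean of $\mathrm{e}^{-ik\vartheta}\mathrm{e}^{i\vartheta N}X\mathrm{e}^{i\vartheta N}$ over $\vartheta\in[0,2\pi]$, so its norm is at most $\|X\|_q$. The non-zero singular values of $\Gamma[z^k]$ are $\sqrt{m(k-m)}$, $0<m<k$, so $\|\Gamma[z^k]\|_q\asymp k^{1+1/q}$. By Lemma~\ref{graph},
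\[
\|\cP_{f_{1+1/k}}-\cP_{f_1}\|_q\ge c'\varepsilon k^{1+1/q}=c'\,\omega(1,1+1/k)^\alpha ,
\]
with $c'>0$ independent of $k$. Letting $k\to\infty$ excludes every larger exponent.
\end{proof}

\appendix
\section{}\label{App}

\subsection{Proof of Proposition~\ref{rigid}}

If $\bi$ consists of $p$ copies of the letter $j$, then $I_\bi=I_{(j)}^p/p!$. So \eqref{AF} gives
\[
|I_{(j)}(t)|\le\omega(0,t)^j\Big(\frac{p!}{(jp)!}\Big)^{1/p}.
\]
For $j\ge2$ we have $(jp)!\ge(p!)^2$, and the right side tends to $0$ as $p\to\infty$. Thus $\int_0^t\mathrm{e}^{-jx_0}\dd x_j=0$ for all $t$, which means that $x_j\equiv0$.

Only the words $(1,\dots,1)$ now contribute in Lemma~\ref{expand}. Since $L_1^pz=p!\,z^{p+1}$ and $D_1\ell=0$, we obtain the stated formula for $f_t$, and $K_{f_t}=0$.

\subsection{Proof of Proposition~\ref{examples}}

Let $\lambda=(i_1,\dots,i_p)$ have weight $n$ and multiplicities $k_j$.

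(i) There are $p!/\prod_jk_j!$ words $\bi\sim\lambda$. The multinomial coefficient $n!/(i_1!\cdots i_p!)$ counts the distributions of $n$ objects into $p$ boxes of these sizes. It is at least $p!$, because the first $p$ objects can be put into distinct boxes in $p!$ ways. With $\Omega=\omega(0,T)$, condition \eqref{AF} therefore gives
\[
\sum_{\bi\sim\lambda}|I_\bi(t)-I_\bi(s)|\le\frac{n\,\Omega^{n-1}\,\omega(s,t)}{i_1!\cdots i_p!\,\prod_jk_j!}.
\]
The claim follows from $n\Omega^{n-1}\le\theta^n/(\theta-\Omega)$.

(ii) Let $m_j(t)$ be the left side of \eqref{U} for the index $j$. Then $\dd m_j=jm_j\,\dd x_0+|\dd x_j|$, and so
\begin{equation}\label{totalvar}
|x_j|_{0,T}\le U_j\big(1+j|x_0|_{0,T}\big).
\end{equation}
Hence the series defining $\omega_\kappa$ converges uniformly, and $\omega_\kappa$ is a control function.

We may assume that $U_j>0$ for each letter $j$ of $\lambda$, since otherwise all the integrals concerned vanish. Fix $t$, and let $\mu_j$ be the measure on $[0,t]$ that is integrated in \eqref{U}. Splitting the cube $[0,t]^p$ into simplices gives
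\[
\sum_{\bi\sim\lambda}|I_\bi(t)|\le\prod_j\frac{\mu_j([0,t])^{k_j}}{k_j!}\le U^{[\lambda]}.
\]
We apply this at all times, both to $\lambda$ and to $\lambda$ with one letter removed. Then \eqref{dI} yields
\[
\sum_{\bi\sim\lambda}|I_\bi(t)-I_\bi(s)|\le U^{[\lambda]}\Big(n|x_0|_{s,t}+\sum_{j:\,k_j>0}k_j\frac{|x_j|_{s,t}}{U_j}\Big).
\]
By Bernoulli's inequality, $n\le\kappa^n/(\kappa-1)$ and $k_j\le\kappa^{jk_j}/(\kappa^j-1)\le\kappa^n/(\kappa^j-1)$. Since $\kappa^nU^{[\lambda]}=V^{[\lambda]}$, the assertion follows.

\subsection{The constant $\gamma$}\label{num}

For $V_n=1/n!$, the recursion \eqref{rec} is $r_n^n=1/(n-1)!+r_{n+1}^n$. We have $n^n/(n-1)!\le n\mathrm{e}^{n-1}\le4^n/2$ and $(n/(n+1))^n\le1/2$. By downward induction, $r_n\le4/n$ for every $M$. Running the recursion from $r_9=0$ and from $r_9=4/9$ gives $2.387<\cR(V)<2.391$. Hence $\gamma=1/\cR(V)=0.418\ldots$.

\end{document}
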